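\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Smooth Primal-Dual Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\mathcal{O}(n/k)$ convergence theorem of Alacaoglu, Tran-Dinh, Fercoq and Cevher for their coordinate descent method SMART-CD. The algorithm, the assumptions and the constants are unchanged. The analysis uses three elementary facts: the smoothed function is jointly convex in its argument and its smoothness parameter, a proximal step cannot increase its own model, and the iterates stay in a shrunken copy of an epigraph. The same argument gives the guarantee for linearly constrained problems. We also prove the bound when its leading constant is negative, a case which the original statement includes and the original proof does not treat.
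\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns randomized coordinate descent for the three-composite problem
\begin{equation}\label{eq:prob}
F^\star=\min_{x\in\R^p}\big\{F(x)=f(x)+g(x)+h(Ax)\big\},
\end{equation}
in which all three functions are convex, $f$ is smooth, $g$ is separable over $n$ blocks, $h$ is nonsmooth, and $A\in\R^{m\times p}$. Alacaoglu, Tran-Dinh, Fercoq and Cevher \cite{smartcd} introduced SMART-CD for this template. The method combines Nesterov's smoothing \cite{nes-smooth}, accelerated coordinate descent with nonuniform sampling \cite{approx,alpha}, and the homotopy strategy of \cite{asgard}. Their main theorem \cite[Theorem~3.3]{smartcd} bounds the expected objective residual when $h$ is Lipschitz continuous.

We know of no proof of this theorem other than the original one. The related analyses in \cite{asgard,nguyen,papa,unified} are deterministic. Luke and Malitsky \cite{luke} treat linear constraints with $f=0$ and uniform sampling. Like \cite{smartcd}, they use a virtual update of all blocks and expand each iterate in terms of all earlier ones. Tran-Dinh and Liu \cite{liu} allow nonuniform sampling, for a different algorithm with additional dual updates.

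\paragraph{Our approach:}
We keep the Lyapunov function of \cite{smartcd} and replace the four computations on which its analysis rests.
\begin{center}\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.48\textwidth}p{0.27\textwidth}@{}}
\toprule
Task & In \cite{smartcd} & Here\\
\midrule
Decreasing the smoothing & Three estimates involving dual maximizers, with proofs referred to \cite{asgard}; a completed square; a further identity for constraints & One convexity inequality, \eqref{eq:joint}\\[0.5ex]
Nonuniform sampling & A virtual full update, four conditional expectations, an interpolated comparison point and a norm identity & The sign of the model value and one expectation\\[0.5ex]
The term $g$ & Explicit coefficients of all past iterates & A convex set inclusion\\[0.5ex]
Momentum & An induction with arguments by contradiction & One identity, \eqref{eq:increment}\\
\bottomrule
\end{tabular}
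\end{center}

\paragraph{Our contributions:}
We prove the main theorem of \cite{smartcd} with its exact constants and for any sampling distribution. Beyond elementary convexity, the proof uses only the descent lemma and the textbook properties of the Moreau envelope stated in Section~\ref{sec:prelim}. The constrained result \cite[Theorem~3.4]{smartcd} follows from the same recursion.

The last step of the original proof needs the constant $C^\ast(x^0)$ in the bound to be nonnegative, which can fail (Remark~\ref{rem:sign}). Appendices~\ref{sec:lemmas} and~\ref{sec:proof1} replace the whole original argument. Appendix~\ref{sec:negative} supplies the missing case.

\paragraph{Paper organization:}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the algorithm and the two theorems, and Section~\ref{sec:concl} relates the argument to earlier work. The appendices contain the key lemmas, followed by the proofs of the theorems.

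\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation:}
Write $[n]=\{1,\dots,n\}$ and $x=\sum_{i=1}^nU_ix_i$, where $x_i\in\R^{p_i}$ and $[U_1,\dots,U_n]$ is the identity matrix. Put $\nabla_i=U_i^\top\nabla$ and $A_i=AU_i$. Block $i$ carries the norm $\norm{x_i}_{(i)}=\ip{H_ix_i,x_i}^{1/2}$, with $H_i$ symmetric positive definite, and its dual norm $\norm{\cdot}_{(i)}^\ast$. The norm on $\R^m$ is Euclidean, and $\norm{A_i}=\max\{\norm{A_id}:\norm{d}_{(i)}\le1\}$. The Fenchel conjugate of $h$ is $h^\ast$.

\paragraph{Assumptions on the template:}
The following holds throughout.
\begin{assumption}\label{as:main}
The functions $f$, $g$, $h$ are proper, closed and convex, and \eqref{eq:prob} has a solution $x^\star$ with $F^\star$ finite. In addition:
\begin{itemize}
\item[(a)] $f$ is differentiable on $\R^p$, and $\norm{\nabla_if(x+U_id)-\nabla_if(x)}_{(i)}^\ast\le\hat L_i\norm{d}_{(i)}$ for all $x$, $d$ and $i$.
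\item[(b)] $g(x)=\sum_{i=1}^ng_i(x_i)$.
\end{itemize}
\end{assumption}
\noindent
As is implicit in \cite{smartcd}, we take $\hat L_i+\norm{A_i}>0$, so that the proximal step below is well defined.

\paragraph{Sampling:}
The indices $i_0,i_1,\dots$ are independent, with $\mathbb{P}\{i_k=i\}=q_i>0$. We set $\Fc_k=\sigma(i_0,\dots,i_{k-1})$. Every random variable below takes finitely many values.

\paragraph{Smoothing:}
Fix $\dot y\in\R^m$. For $\beta>0$, let
\begin{equation}\label{eq:hbeta}
h_\beta(u):=\max_{y}\Big\{\ip{u,y}-h^\ast(y)-\tfrac\beta2\norm{y-\dot y}^2\Big\}
=\min_{w}\Big\{h(w)+\ip{\dot y,u-w}+\tfrac1{2\beta}\norm{u-w}^2\Big\}.
\end{equation}
Up to a linear term, this is a Moreau envelope. It is classical that the two expressions agree, that both extrema are attained, and that $h_\beta$ is convex with the $\beta^{-1}$-Lipschitz gradient $\nabla h_\beta(u)=\mathrm{prox}_{\beta^{-1}h^\ast}(\dot y+\beta^{-1}u)$; see \cite[Chapters~12--14]{bc}. Put $\psi_\beta(x):=f(x)+h_\beta(Ax)$ and $F_\beta:=\psi_\beta+g$. The descent lemma along block $i$ reads
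\begin{equation}\label{eq:descent}
\psi_\beta(x+U_id)\le\psi_\beta(x)+\ip{\nabla_i\psi_\beta(x),d}+\tfrac12\big(\hat L_i+\beta^{-1}\norm{A_i}^2\big)\norm{d}_{(i)}^2 .
\end{equation}
If $h$ is Lipschitz continuous, then $D:=\sup_{y\in\dom h^\ast}\norm{y-\dot y}$ is finite; it is called $D_{h^\ast}$ in \cite{smartcd}. In that case the formula $h(u)=\sup_y\{\ip{u,y}-h^\ast(y)\}$ shows that $h-\ip{\dot y,\cdot}$ is $D$-Lipschitz and that
\begin{equation}\label{eq:bias}
F\le F_\beta+\tfrac12\beta D^2 .
\end{equation}

\paragraph{Homotopy:}
The maximand in \eqref{eq:hbeta} is affine in $(u,\beta)$ and nonincreasing in $\beta$, and its supremum at $\beta=0$ is $h_0(u):=h(u)$. Therefore $\psi_\beta(x)$ is jointly convex on $\R^p\times[0,\infty)$ and nonincreasing in $\beta$. In particular, for $\tau\in(0,1]$ and $\beta>0$,
\begin{equation}\label{eq:joint}
\psi_{\beta'}\big((1-\tau)x+\tau x^\star\big)\le(1-\tau)\psi_\beta(x)+\tau\psi_0(x^\star)
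\qquad\text{whenever }\beta'\ge(1-\tau)\beta .
\end{equation}

\section{Smooth primal-dual coordinate descent and its guarantees}\label{sec:main}
\subsection{The algorithm}
Algorithm~\ref{alg} restates \cite[Algorithm~1]{smartcd}. There, $q_i$ is proportional to $(B_i^0)^\alpha$ for some $\alpha\in[0,1]$. This choice plays no role in the proof.

\begin{algorithm}[H]
\caption{SMART-CD \cite{smartcd}}\label{alg}
\begin{algorithmic}[1]
\State Given $\beta_1>0$ and $x^0\in\R^p$, set $\tau_0:=\min_iq_i$ and $\bar x^0=\tilde x^0:=x^0$.
\For{$k=0,1,\dots$}
\State Set $\hat x^k:=(1-\tau_k)\bar x^k+\tau_k\tilde x^k$ and $B_i^k:=\hat L_i+\norm{A_i}^2/\beta_{k+1}$ for $i\in[n]$.
\State\label{step:prox} Draw $i=i_k$. Keep $\tilde x_j^{k+1}:=\tilde x_j^k$ for $j\ne i$, and set
\[
\tilde x_i^{k+1}:=\arg\min_{t\in\R^{p_i}}\Big\{\ip{\nabla_i\psi_{\beta_{k+1}}(\hat x^k),t}+g_i(t)+\frac{\tau_kB_i^k}{2\tau_0}\norm{t-\tilde x_i^k}_{(i)}^2\Big\}.
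\]
\State Set $\bar x^{k+1}:=\hat x^k+\frac{\tau_k}{\tau_0}(\tilde x^{k+1}-\tilde x^k)$.
\State\label{step:tau} Let $\tau_{k+1}\in(0,1)$ solve $\tau^3+\tau^2+\tau_k^2\tau-\tau_k^2=0$, and set $\beta_{k+2}:=\beta_{k+1}/(1+\tau_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent
Both guarantees involve $\beta_0:=(1+\tau_0)\beta_1$ and the constant
\[
C^\ast(x^0):=(1-\tau_0)\big(F_{\beta_0}(x^0)-F^\star\big)+\sum_{i=1}^n\frac{\tau_0B_i^0}{2q_i}\norm{x_i^\star-x_i^0}_{(i)}^2 .
\]

\subsection{Case 1: Lipschitz continuous $h$}
The main theorem is the following.
\begin{theorem}[{\cite[Theorem~3.3]{smartcd}}]\label{th:main}
Let $h$ be Lipschitz continuous. For every $k\ge1$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
\E\big[F(\bar x^k)-F^\star\big]\le\frac{C^\ast(x^0)}{\tau_0(k-1)+1}+\frac{\beta_1(1+\tau_0)D^2}{2(\tau_0k+1)} .
\end{equation}
\end{theorem}
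\noindent
Uniform sampling has $\tau_0=1/n$, which gives the rate $\mathcal{O}(n/k)$.

\begin{remark}\label{rem:sign}
The proof in \cite{smartcd} multiplies the inequality $\prod_{j=1}^{k-1}(1-\tau_j)\le(\tau_0(k-1)+1)^{-1}$ by $C^\ast(x^0)$. This constant can be negative. For example, if $n\ge2$, $x^0=x^\star$ and $\dot y\notin\partial h(Ax^\star)$, then $h_{\beta_0}(Ax^\star)<h(Ax^\star)$ and so $C^\ast(x^0)<0$. We prove \eqref{eq:main} for both signs.
\end{remark}

\subsection{Case 2: Linear equality constraints}
Let $h$ be the indicator function of $\{c\}$, so that \eqref{eq:prob} minimizes $f+g$ subject to $Ax=c$. For this problem, \cite{smartcd} replaces Step~\ref{step:tau} by
\begin{equation}\label{eq:rational}
\tau_{k+1}:=\frac{\tau_k}{1+\tau_k},\qquad\beta_{k+2}:=(1-\tau_{k+1})\beta_{k+1}.
\end{equation}
Let $y^\star$ be a dual solution. As in \cite{smartcd,asgard}, strong duality is understood, so that $f(x)+g(x)+\ip{y^\star,Ax-c}\ge F^\star$ for all $x$.

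\begin{theorem}[{\cite[Theorem~3.4]{smartcd}}]\label{th:constr}
Run Algorithm~\ref{alg} with the rule \eqref{eq:rational}. For every $k\ge1$, the residuals $\Delta_k:=\E[f(\bar x^k)+g(\bar x^k)-F^\star]$ and $s_k:=\E\norm{A\bar x^k-c}$ satisfy
\begin{align*}
-\norm{y^\star}s_k\le\Delta_k&\le\frac{C^\ast(x^0)+\frac{\beta_1}{2}\norm{y^\star-\dot y}^2}{\tau_0(k-1)+1}+\norm{y^\star}s_k,\\
s_k&\le\frac{\beta_1}{\tau_0(k-1)+1}\Big[\norm{y^\star-\dot y}+\big(\norm{y^\star-\dot y}^2+2\beta_1^{-1}C^\ast(x^0)\big)^{1/2}\Big].
\end{align*}
\end{theorem}

\section{Conclusions}\label{sec:concl}
Both guarantees for SMART-CD follow from a single one-step estimate, Lemma~\ref{le:step}. Its proof contains no dual variable and follows only the block that is actually drawn.

The algorithm, the two statements and the Lyapunov function are due to \cite{smartcd}. The upper estimate $G_k$ of $g(\bar x^k)$ used below is the quantity introduced by Fercoq and Richt\'arik \cite{approx}, and Lemma~\ref{le:epi} is a coefficient-free substitute for their Lemma~2. The strong convexity estimate for a proximal step is standard \cite{tseng}. Using the smallest sampling probability to bound a nonpositive decrease is a familiar step for non-accelerated methods. The joint convexity in \eqref{eq:joint} is classical, and shrinking a smoothness parameter by the factor $1-\tau_k$ goes back to Nesterov's excessive gap technique \cite{nes-gap}; see also \cite{asgard,papa}. The passage from the smoothed residual to feasibility in Appendix~\ref{sec:proof2} is the argument of \cite[Lemma~1]{asgard}. Our contribution is to show that these elementary facts suffice for SMART-CD, and to settle the case $C^\ast(x^0)<0$.

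\appendix
\section{Key lemmas}\label{sec:lemmas}
In this appendix $h$ is any proper closed convex function, and the parameters follow either Step~\ref{step:tau} or \eqref{eq:rational}. Both rules give
\begin{equation}\label{eq:params}
(1-\tau_k)\beta_k\le\beta_{k+1}\le\beta_k
\qquad\text{and}\qquad
\tau_k^2\,\frac{\beta_k}{\beta_{k+1}}=(1-\tau_k)\tau_{k-1}^2\qquad(k\ge1).
\end{equation}
In particular, $\theta_k:=\tau_k/\tau_0$ decreases from $\theta_0=1$. We write $C^\ast=C^\ast(x^0)$ and take $x^0\in\dom g$, so that every $g(\tilde x^k)$ is finite.\footnote{If $x^0\notin\dom g$ and $n\ge2$, then $C^\ast=+\infty$ and the upper bounds are trivial. If $n=1$, read the first term of $C^\ast$ as zero and replace the value $g(x^0)$ by $0$ below. Then $\bar x^1=\tilde x^1$ and $G_1=g(\tilde x^1)$, so the induction in Lemma~\ref{le:epi} starts at $k=1$. The sign of $\mu$ in Lemma~\ref{le:step} is not needed, because $q_1=\tau_0$.}
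Apply the recursion that defines $\bar x^k$ to the values of $g$:
\begin{equation}\label{eq:G}
G_0:=g(x^0),\qquad G_{k+1}:=(1-\tau_k)G_k+\tau_kg(\tilde x^k)+\theta_k\big(g(\tilde x^{k+1})-g(\tilde x^k)\big).
\end{equation}

\begin{lemma}\label{le:epi}
For all $k\ge0$, we have $g(\bar x^k)\le G_k$.
\end{lemma}
\begin{proof}
Let $K$ be the epigraph of $g$, and put $\bar z^k:=(\bar x^k,G_k)$ and $\tilde z^k:=(\tilde x^k,g(\tilde x^k))\in K$. The convex set $K_k:=\theta_k\tilde z^k+(1-\theta_k)K$ contains $\tilde z^k$ and lies in $K$. It suffices to show that $\bar z^k\in K_k$, which holds for $k=0$. If it holds for $k$, then $(1-\tau_k)\bar z^k+\tau_k\tilde z^k\in K_k$, and hence
\[
\bar z^{k+1}\in K_k+\theta_k(\tilde z^{k+1}-\tilde z^k)=\theta_k\tilde z^{k+1}+(1-\theta_k)K\subseteq K_{k+1}.
\]
The last inclusion holds because $K$ is convex and $\theta_{k+1}\le\theta_k$.
\end{proof}

The Lyapunov function has the two parts
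\[
S_k(\beta):=\psi_\beta(\bar x^k)+G_k-F^\star
\qquad\text{and}\qquad
R_k(x):=\sum_{i=1}^n\frac{\tau_k^2B_i^k}{2\tau_0q_i}\norm{x_i^\star-x_i}_{(i)}^2 .
\]

\begin{lemma}\label{le:step}
Let $k\ge0$, and let $\beta>0$ satisfy $(1-\tau_k)\beta\le\beta_{k+1}$. Then
\begin{equation}\label{eq:step}
\E\big[S_{k+1}(\beta_{k+1})+R_k(\tilde x^{k+1})\mid\Fc_k\big]\le(1-\tau_k)S_k(\beta)+R_k(\tilde x^k).
\end{equation}
\end{lemma}
\begin{proof}
Write $\psi=\psi_{\beta_{k+1}}$ and $\ell_j(t):=\ip{\nabla_j\psi(\hat x^k),t-\tilde x_j^k}+g_j(t)-g_j(\tilde x_j^k)$ for $j\in[n]$. With $i=i_k$, Step~\ref{step:prox} minimizes the model
\[
\ell_i(t)+\tfrac12\theta_kB_i^k\norm{t-\tilde x_i^k}_{(i)}^2 .
\]
Let $\mu$ be its minimum value. Since $\bar x^{k+1}=\hat x^k+\theta_kU_i(\tilde x_i^{k+1}-\tilde x_i^k)$, adding \eqref{eq:descent} and \eqref{eq:G} gives
\begin{equation}\label{eq:s1}
\psi(\bar x^{k+1})+G_{k+1}\le\psi(\hat x^k)+(1-\tau_k)G_k+\tau_kg(\tilde x^k)+\theta_k\mu .
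\end{equation}
The model vanishes at $\tilde x_i^k$, so $\mu\le0$. By strong convexity, its value at $x_i^\star$ is at least $\mu+\frac12\theta_kB_i^k\norm{x_i^\star-\tilde x_i^{k+1}}_{(i)}^2$. As $\theta_k\ge\tau_k/q_i$ and only block $i$ of $\tilde x^k$ moves, these two facts give
\begin{equation}\label{eq:s2}
\theta_k\mu\le\frac{\tau_k}{q_i}\mu\le\frac{\tau_k}{q_i}\ell_i(x_i^\star)+R_k(\tilde x^k)-R_k(\tilde x^{k+1}).
\end{equation}
Insert \eqref{eq:s2} into \eqref{eq:s1}, and use $\E[\ell_i(x_i^\star)/q_i\mid\Fc_k]=\ip{\nabla\psi(\hat x^k),x^\star-\tilde x^k}+g(x^\star)-g(\tilde x^k)$. The left side of \eqref{eq:step} is then at most
\[
\Big[\psi(\hat x^k)+\tau_k\ip{\nabla\psi(\hat x^k),x^\star-\tilde x^k}\Big]+(1-\tau_k)G_k+\tau_kg(x^\star)-F^\star+R_k(\tilde x^k).
\]
By convexity and \eqref{eq:joint}, the bracket is at most
\[
\psi\big(\hat x^k+\tau_k(x^\star-\tilde x^k)\big)=\psi\big((1-\tau_k)\bar x^k+\tau_kx^\star\big)\le(1-\tau_k)\psi_\beta(\bar x^k)+\tau_k\psi_0(x^\star).
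\]
Since $\psi_0(x^\star)+g(x^\star)=F^\star$, this proves \eqref{eq:step}.
\end{proof}

\begin{lemma}\label{le:gap}
For $k\ge1$, we have $R_k\le(1-\tau_k)R_{k-1}$, and $V_k:=\E[S_k(\beta_k)+R_{k-1}(\tilde x^k)]$ satisfies
\begin{equation}\label{eq:gap}
\E\big[F_{\beta_k}(\bar x^k)-F^\star\big]\le V_k\le C^\ast\prod_{j=1}^{k-1}(1-\tau_j).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $B_i^k\le(\beta_k/\beta_{k+1})B_i^{k-1}$ and \eqref{eq:params}. The choice $\beta=\beta_k$ is allowed in Lemma~\ref{le:step} for every $k\ge0$. It gives $V_1\le C^\ast$, and $V_{k+1}\le(1-\tau_k)V_k$ for $k\ge1$. The left inequality in \eqref{eq:gap} follows from Lemma~\ref{le:epi}.
\end{proof}

\section{Convergence analysis}
Put $\sigma_k:=1/(k+\tau_0^{-1})$. The following two products telescope:
\[
\omega_k:=\prod_{j=1}^{k-1}(1-\sigma_j)=\frac1{\tau_0(k-1)+1},
\qquad
\bar\beta_k:=\beta_1\prod_{j=1}^{k-1}\frac1{1+\sigma_j}=\frac{\beta_1(1+\tau_0)}{\tau_0k+1}.
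\]
Thus the right side of \eqref{eq:main} is $T_k:=\omega_kC^\ast+\frac12\bar\beta_kD^2$.

\subsection{The proof of Theorem~\ref{th:main} for $C^\ast\ge0$}\label{sec:proof1}
For $k\ge1$, let $r:=\tau_k/\tau_{k-1}\in(0,1)$. The cubic in Step~\ref{step:tau} says that $r^2(1+\tau_k)=1-\tau_k$, that is, $\tau_k=(1-r^2)/(1+r^2)$. Hence
\begin{equation}\label{eq:increment}
\frac1{\tau_k}-\frac1{\tau_{k-1}}=\frac{1-r}{\tau_k}=\frac{1+r^2}{1+r}\le1 .
\end{equation}
Summing gives $\tau_k\ge\sigma_k$, so $\prod_{j=1}^{k-1}(1-\tau_j)\le\omega_k$ and $\beta_k\le\bar\beta_k$. If $C^\ast\ge0$, then \eqref{eq:bias} and \eqref{eq:gap} yield $\E[F(\bar x^k)-F^\star]\le V_k+\frac12\beta_kD^2\le T_k$. \hfill$\square$

\subsection{The proof of Theorem~\ref{th:main} for $C^\ast<0$}\label{sec:negative}
We again show that $W_k:=V_k+\frac12\beta_kD^2\le T_k$, this time by using the largest $\beta$ allowed in Lemma~\ref{le:step}. We have $W_1\le T_1$ and $T_{k+1}=(1-\sigma_k)T_k+\frac12\sigma_k^2\bar\beta_{k+1}D^2$. Since $\beta_{k+1}\le\bar\beta_{k+1}$, it suffices to prove
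\begin{equation}\label{eq:goal}
W_{k+1}\le(1-\sigma_k)W_k+\tfrac12\sigma_k^2\beta_{k+1}D^2\qquad(k\ge1).
\end{equation}
Write $\tau=\tau_k$, $\sigma=\sigma_k$ and $u=A\bar x^k$. Let $w$ attain the minimum in \eqref{eq:hbeta} for $h_{\beta_k}(u)$, and put $\rho:=\norm{u-w}/\beta_k$.

Take $\beta:=\beta_k/(1-\tau^2)=\beta_{k+1}/(1-\tau)$. Using the same $w$ in \eqref{eq:hbeta} gives $h_\beta(u)\le h_{\beta_k}(u)-\frac12\tau^2\beta_k\rho^2$. Lemma~\ref{le:step} and $R_k\le(1-\tau)R_{k-1}$ therefore yield $V_{k+1}\le(1-\tau)\big(V_k-\frac12\tau^2\beta_k\E[\rho^2]\big)$. As $(1-\tau)\beta_k=(1-\tau^2)\beta_{k+1}$, this reads
\begin{equation}\label{eq:n1}
W_{k+1}\le(1-\tau)W_k+\tfrac12\beta_{k+1}\,\E\big[\tau^2D^2-\tau^2(1-\tau^2)\rho^2\big].
\end{equation}
Next, since $h-\ip{\dot y,\cdot}$ is $D$-Lipschitz,
\[
h(u)\le h(w)+\ip{\dot y,u-w}+\beta_kD\rho=h_{\beta_k}(u)+\tfrac12\beta_k\big(D^2-(D-\rho)^2\big).
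\]
Together with $F(\bar x^k)\ge F^\star$ and the left inequality in \eqref{eq:gap}, this gives
\begin{equation}\label{eq:n2}
W_k\ge\tfrac12\beta_k\,\E\big[(D-\rho)^2\big]=\tfrac12\beta_{k+1}(1+\tau)\,\E\big[(D-\rho)^2\big].
\end{equation}
Since $\tau\ge\sigma$, the claim \eqref{eq:goal} follows from \eqref{eq:n1}, \eqref{eq:n2} and the scalar inequality
\begin{equation}\label{eq:n3}
(\tau^2-\sigma^2)D^2\le\tau^2(1-\tau^2)\rho^2+(\tau-\sigma)(1+\tau)(D-\rho)^2 .
\end{equation}

It remains to check \eqref{eq:n3}. The condition $C^\ast<0$ forces $\tau_0<1$, so $n\ge2$ and $\tau_0\le\frac12$. Each increment in \eqref{eq:increment} is at least $\frac45$, because $5(1+r^2)-4(1+r)=r^2+(2r-1)^2$. Thus $\tau^{-1}\ge\tau_0^{-1}+\frac45k$, which gives $\sigma\ge\frac45\tau$ and $\tau\le\frac25$. Consequently,
\[
\tfrac73(\tau^2-\sigma^2)\le\tfrac{21}{25}\tau^2\le\tau^2(1-\tau^2)
\qquad\text{and}\qquad
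\tfrac74(\tau+\sigma)\le\tfrac72\tau\le1+\tau .
\]
Convexity of the square, with weights $\frac37$ and $\frac47$, gives $D^2\le\frac73\rho^2+\frac74(D-\rho)^2$. Multiplying this by $\tau^2-\sigma^2$ and applying the two bounds above proves \eqref{eq:n3}. \hfill$\square$

\subsection{The proof of Theorem~\ref{th:constr}}\label{sec:proof2}
Under \eqref{eq:rational} we have $\tau_k=\sigma_k$ and $\beta_k=\beta_1\omega_k$. The right side of \eqref{eq:gap} therefore equals $\omega_kC^\ast$, whatever the sign of $C^\ast$. Put $e:=A\bar x^k-c$ and $d:=\norm{y^\star-\dot y}$. By \eqref{eq:hbeta}, $h_{\beta_k}(A\bar x^k)=\ip{\dot y,e}+\norm{e}^2/(2\beta_k)$. The defining property of $y^\star$, the bound \eqref{eq:gap} and $\E[\norm{e}^2]\ge s_k^2$ give
\[
0\le\Delta_k+\E\ip{y^\star,e}\le\omega_kC^\ast+d\,s_k-\frac{s_k^2}{2\beta_k}\le\omega_kC^\ast+\frac{\beta_kd^2}{2}.
\]
Both bounds on $\Delta_k$ follow, since $|\E\ip{y^\star,e}|\le\norm{y^\star}s_k$. The same chain shows that $s_k^2-2\beta_kd\,s_k-2\beta_k^2C^\ast/\beta_1\le0$. Hence $s_k\le\beta_k\big[d+(d^2+2C^\ast/\beta_1)^{1/2}\big]$. \hfill$\square$

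\end{document}
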